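# Pure Equilibria of the Intersection Game with Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the intersection game of Sayin, Lin, Shiraishi and Başar, each vehicle (agent) has an earliest and a desired passing time. It reports a time on a discrete grid and is served First-Come-First-Serve, with ties broken at random. The agents share a strictly increasing, strictly convex cost of deviating from their desired times. With two agents, a pure Nash equilibrium always exists. We ask for how many agents this guarantee holds. When the headway $h$ between vehicles is at least five grid steps, the answer is exactly five: every game with at most five agents has a pure equilibrium, while for each $n\ge6$ some $n$-agent game with a polynomial cost has none. Under the same condition on $h$, the power costs $x^p$, $p>1$, admit a pure equilibrium for any number of agents. We also show that if some safe schedule keeps every agent within $D$ of its desired time, then every pure equilibrium keeps it within $8\sqrt{nh(D+h)}$. In some games, the mean deviation is of this order at every pure equilibrium.

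## I. INTRODUCTION

Reservation-based intersection control, where a manager grants passing times in First-Come-First-Serve (FCFS) order, goes back to [1]. Reference [2] turns it into a game in which agents choose their reports strategically. A case analysis there shows that the two-agent game has a pure equilibrium for every strictly increasing, strictly convex cost. The authors then select the equilibrium of least total cost and suggest that their approach extends to more agents.

Related timing games are surveyed in [3]. The closest is that of [4], where customers pay for earliness and tardiness but not for waiting, and ties are broken at random. For a common due date and piecewise linear penalties, all customers arrive together in equilibrium. This pooled equilibrium is shown there to persist under several relaxations, including some heterogeneity of due dates. Reference [5] characterizes the pure equilibria of a port queue in which vessels compete for early service. In bottleneck games with finitely many commuters and congestion costs, pure equilibria can fail to exist even for identical commuters [6], [7]. Reference [8] studies random placement within reported slots, supported by tolls. We know of no existence theorem for the game of [2] with more than two agents and arbitrary earliest and desired times.

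In this paper, we ask how many agents the intersection can serve before the guarantee of [2] fails. The difficulty is that an agent who jumps ahead of a queue also shifts the passing times of everyone behind it. The others may then regroup, which invites another jump. Whether this can go on forever depends on the shape of the cost, although that shape plays no role in the two-agent existence result.

Our contributions are the following.

- For a headway of at least five grid steps, a pure equilibrium exists if there are at most five agents, or if the cost is $x^p$ with $p>1$. For the quadratic cost, three grid steps suffice.
- For every headway of at least three steps and every $n\ge6$, some $n$-agent game has no pure equilibrium. Its cost is a positive combination of three powers.
- We determine, up to an absolute constant, the worst-case deviation from desired times at pure equilibria. The lower bound applies even to the socially optimal equilibrium.

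Our equilibria use consecutive reports to block overtaking, as the two-agent equilibria of [2] do. They pool the agents into batches separated by indifference thresholds, much like the partition equilibria of [9]. The adjustment process in the proof is in the spirit of the monotone iteration of [10], but here it can cycle. The main step is to extract from any cycle a configuration that starts one step earlier.

Section II defines the game. Section III treats existence, Section IV treats efficiency, and Section V concludes. The longer proofs are in the appendices.

## II. PROBLEM FORMULATION

We take the reporting precision $\Delta$ of [2] as the unit of time, so that the set of reports $\Theta=\{\underline\theta,\dots,\bar\theta\}$ is an interval of integers. Consecutive vehicles must be separated by an integer *headway* $h\ge2$. In the notation of [2], $h=(\delta t+\Delta)/\Delta$, where $\delta t$ is the time needed to cross.

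There are $n$ agents. Agent $i$ has an earliest time $e_i\in\Theta$ and a desired time $d_i\in\Theta$, with $e_i\le d_i$, and chooses a report in $\Theta$. Agents with the same report form a *batch*. Batches are served in increasing order of their reports. A batch starts at its report, or $h$ after the last passing time of the preceding batch if that is later. Its members then pass at intervals of $h$, in uniformly random order. Passing times may exceed $\bar\theta$.

Let $t_i$ be the passing time of agent $i$. The agent minimizes

$$
J_i=\begin{cases}\mathbb E\,c(|t_i-d_i|)&\text{if }\ \mathbb P(t_i<e_i)=0,\\ +\infty&\text{otherwise.}\end{cases}\tag{1}
$$

Here $c$ is strictly increasing and strictly convex on $[0,\infty)$, and we normalize $c(0)=0$. The infinite cost is our formalization of the rule in [2] that an agent must pass at its allocated time. As in [2], a report below $e_i$ is allowed when the resulting allocation is feasible.

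An *equilibrium* always means a pure Nash equilibrium. Reporting $d_i$ has finite cost, so all costs are finite at an equilibrium.

We write $\phi(x)=c(|x|)$, and $\langle a,b\rangle$ for the uniform lottery on $a,a+h,\dots,b$.

## III. EQUILIBRIUM SCENARIOS WITH MANY AGENTS

An agent moving between adjacent batches typically compares two lotteries with a common endpoint. Let $U_u$ be uniform on $\{0,\dots,u\}$, and put

$$
L_u(z)=\mathbb E\,\phi(z+hU_u),\qquad R_v(z)=\mathbb E\,\phi(z-hU_v).
$$

For $(u,v)\ne(0,0)$, the function $L_u-R_v$ is continuous and strictly increasing, because $\phi$ is strictly convex. It is negative at $-uh$ and positive at $vh$. Let $\tau(u,v)$ be its zero, and set $\tau(0,0)=0$. Likewise, let $\sigma(v)$ be the unique zero of $\phi(z)-R_v(z-1)$.

Feasibility aside, an agent with desired time $d$ weakly prefers

- $\langle x-uh,x\rangle$ to $\langle x,x+vh\rangle$, for $(u,v)\neq(0,0)$, exactly when $d\le x+\tau(u,v)$;
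- the sure time $x$ to $\langle x+1,x+1+vh\rangle$ exactly when $d\le x+\sigma(v)$.

**Lemma 1.** *The thresholds have the following properties.*

*(i) $\tau(u,v)=-\tau(v,u)$, and $(v-u)h/4\le\tau(u,v)\le(v-u)h/2$ for $u\le v$. In particular, $-uh/2\le\tau(u,v)\le vh/2$ for all $u,v$.*

*(ii) $\tau$ is nonincreasing in $u$ and nondecreasing in $v$.*

*(iii) $\tau(u-1,v+1)\le\tau(u,v)+h$ for $u\ge1$.*

*(iv) $\sigma$ is nondecreasing, and $\tau(0,v)\le\sigma(v)\le\tau(0,v)+1$.*

*Proof.* See Appendix A. $\square$

A *convoy at $s\in\mathbb Z$* is a sequence $(B_1,\dots,B_m)$, $m\ge1$, of disjoint nonempty sets of agents, which we also call batches. We write

$$
n_k=|B_k|,\quad n_{m+1}=0,\quad a_k=s+h\sum_{l<k}n_l,\quad x_k=a_{k+1}-h .
$$

Thus $B_k$ is assigned the lottery $\langle a_k,x_k\rangle$. The convoy *ends* at $a_{m+1}$. If $n_1=1$, the member of $B_1$ is a *lone leader*.

The convoy is *firm* if

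$$
e_i\le a_k\quad\text{and}\quad d_i\le x_k+\tau(n_k-1,n_{k+1})\qquad\text{for all }k\text{ and }i\in B_k. \tag{2}
$$

It is *admissible* if (2) holds with the second inequality relaxed, for a lone leader only, to $d_i\le s+\sigma(n_2)$. Firm convoys are admissible by Lemma 1(iv).

We consider two kinds of *moves*. Both keep $s$ fixed.

- **Join.** An agent $i\in B_{k+1}$, $k\ge1$, with $e_i\le a_k$ and $d_i\le a_{k+1}+\tau(n_k,n_{k+1}-1)$ moves to $B_k$. Its old batch is deleted if it becomes empty.
- **Lead.** If $n_1\ge2$, an agent $i\in B_1$ with $e_i\le s-1$ and $d_i\le s-1+\sigma(n_1-1)$ forms a new first batch by itself.

In the actual game, a Lead move would shift the queue by one step. The moves ignore this shift and serve only as a tool in the proof. An admissible convoy in which no move is available is *settled*.

**Lemma 2.** *Suppose that the agents are partitioned into a sequence of settled convoys such that*

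*(a) each convoy starts no earlier than the end of its predecessor, and strictly later if $n_1\ge2$;*

*(b) every member of a convoy at $s$ has $d_i\ge s$.*

*Let the $k$-th batch of each convoy at $s$ report $s+k-1$. These reports lie in $\Theta$ and form an equilibrium.*

*Proof.* See Appendix B. $\square$

To obtain settled convoys, we need the loss of one batch member to outweigh a shift by one step:

$$
\lfloor\tau(u,v)\rfloor<\lfloor\tau(u-1,v)\rfloor\qquad\text{for all }u\ge1,\ v\ge0,\ u+v\le n-1. \tag{3}
$$

**Lemma 3.** *Assume (3), and let $Q$ be the set of members of an admissible convoy at $s$. Suppose that no subset of $Q$ can form a firm convoy at $s$, or that no subset of $Q$ can form an admissible convoy at $s-1$. Then $Q$ can be arranged into a settled convoy at $s$.*

*Proof.* See Appendix C. $\square$

These lemmas combine into an existence criterion.

**Proposition 1.** *If (3) holds, then the $n$-agent game has an equilibrium for all earliest and desired times.*

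*Proof.* We build the convoys of Lemma 2 in order. We maintain a set $P$ of unplaced agents and an integer $f$ such that no subset of $P$ can form a firm convoy at $f$. Initially $P$ contains everyone and $f=\underline\theta-1$.

A single agent $i$ forms a firm convoy at $x$ exactly when $d_i\le x$. Hence $d_i>f$ for all $i\in P$. So there is a least integer $s\ge f$ at which some subset of $P$ forms an admissible convoy, and $s\le d_i$ for all $i\in P$. Let $Q$ be a largest such subset.

If $s=f$, the first alternative in Lemma 3 holds. If $s>f$, the second holds. We can therefore arrange $Q$ into a settled convoy at $s$. If this convoy has $n_1\ge2$, it is firm, so $s>f$.

Replace $P$ by $P\setminus Q$ and $f$ by $s+h|Q|$. Suppose that a subset of the new $P$ formed a firm convoy at the new $f$. Appending it to the convoy just built would preserve admissibility, by Lemma 1(ii) and (iv). This contradicts the maximality of $Q$.

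The construction thus continues until $P$ is empty, and Lemma 2 applies. $\square$

It remains to verify (3).

**Lemma 4.** *If $h\ge5$ and $n\le5$, then (3) holds for every cost $c$.*

*Proof.* See Appendix D. $\square$

**Lemma 5.** *Let $c(x)=x^p$ with $p>1$. If $u\ge1$ and $u+v\ge5$, then $\tau(u-1,v)\ge\tau(u,v)+h/5$.*

*Proof.* See Appendix E. $\square$

**Theorem 1.** *The game has an equilibrium, for all earliest and desired times, in each of the following cases:*

*(i) $h\ge5$ and $n\le5$, with any strictly increasing, strictly convex $c$;*

*(ii) $h\ge5$ and $c(x)=x^p$ for some $p>1$, with any $n$;*

*(iii) $h\ge3$ and $c(x)=x^2$, with any $n$.*

*Proof.* In cases (i) and (ii), Lemmas 4 and 5 give (3). In case (iii), expanding the squares gives

$$
\tau(u,v)=\frac{h(v-u)}3+\frac{h(v-u)}{6(u+v)}\qquad\text{for }(u,v)\ne(0,0).
$$

Hence $\tau(u-1,v)-\tau(u,v)\ge h/3\ge1$, and (3) holds again. Proposition 1 completes the proof. $\square$

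The bound of five agents cannot be raised.

**Theorem 2.** *For every $h\ge3$ and $n\ge6$, there is an $n$-agent game without an equilibrium whose cost has the form $c(x)=x+x^2+\kappa x^q$, with $\kappa>0$ and an integer $q\ge3$.*

*Proof.* See Appendix F. $\square$

**Remark 1.** In [2], $\delta t$ is an even multiple of $\Delta$, so $h\in\{3,5,7,\dots\}$. Theorem 1(iii) covers all these values. Parts (i) and (ii) omit only the coarsest grid, $\delta t=2\Delta$.

## IV. EFFICIENCY OF THE SOCIALLY OPTIMAL EQUILIBRIUM

Following [2], we call an equilibrium *socially optimal* if it minimizes $\sum_iJ_i$ among all equilibria. To measure what strategic reporting loses, let $D$ be the least maximum deviation that a fully informed manager could achieve:

$$
D=\min\Big\{\max_i|t_i-d_i|\ :\ t\in\mathbb Z^n,\ t_i\ge e_i,\ |t_i-t_j|\ge h\ \text{ for }i\ne j\Big\}.
$$

At an equilibrium, an agent who passes later than it would like stays in its batch only if the batch ahead is infeasible or sufficiently large. Along a long queue, these size requirements accumulate. The result is a square-root law.

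**Theorem 3.** *Let $h\ge2$, and let $c$ be any strictly increasing, strictly convex cost.*

*(i) At every equilibrium, with probability one, $|t_i-d_i|\le8\sqrt{nh(D+h)}$ for all $i$.*

*(ii) For all integers $3\le g\le M$, there is a game with $n=2M+2g+1$ agents and $D\le gh$ in which every equilibrium satisfies*

$$
\frac1n\sum_i\mathbb E|t_i-d_i|\ \ge\ \frac{h\sqrt{ng}}{700}.
$$

*Proof.* See Appendix G. $\square$

In (ii) we have $\sqrt{nh(D+h)}\le h\sqrt{n(g+1)}$, so the two bounds agree up to an absolute constant.

**Corollary 1.** *Let $h\ge5$ and $c(x)=x^p$, $p>1$. For arbitrarily large $n$, there are games in which a socially optimal equilibrium exists and costs $\Omega(n^{p/2})$ times as much as an optimal schedule. The implied constant depends only on $p$.*

*Proof.* Existence follows from Theorem 1. Take $g=3$ in Theorem 3(ii). An optimal schedule costs at most $n(3h)^p$. By Jensen's inequality, every equilibrium costs at least $n(h\sqrt{3n}/700)^p$. $\square$

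## V. CONCLUSION

For headways of at least five grid steps, the two-agent existence guarantee of [2] extends to five agents and no further. For power costs it extends to any number of agents. Selecting the best equilibrium, however, does not keep the efficiency loss bounded as the number of agents grows. We have not settled existence for nonquadratic costs when $h\le4$, apart from the counterexample, nor for the quadratic cost when $h=2$. The counterexample uses binding earliest times, and we have not determined how many agents are needed for non-existence without them.

## APPENDIX

### A. Proof of Lemma 1

Let $Z_u=U_u-u/2$. The function $(m,t)\mapsto\mathbb E\phi(m+tZ_u)$ is even and convex in each variable. It is therefore nondecreasing in $|m|$ and in $|t|$.

We use the classical Pólya urn coupling. Given $U_{u-1}=j$, set $U_u=j+1$ with probability $(j+1)/(u+1)$, and $U_u=j$ otherwise. Then $U_u$ is uniform, and $\mathbb E[Z_u\mid Z_{u-1}]=\frac{u+2}{u+1}Z_{u-1}$. Jensen's inequality gives

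$$
\mathbb E\phi(m+hZ_{u-1})\le\mathbb E\phi(m+\lambda hZ_u)\qquad\text{for }\lambda\ge\tfrac{u+1}{u+2}. \tag{4}
$$

*(i)* Antisymmetry follows from $L_u(z)=R_u(-z)$, and it settles the case $u=v$. Let $u<v$.

At $z=(v-u)h/4$, we have $L_u(z)=\mathbb E\phi(m+hZ_u)$ and $R_v(z)=\mathbb E\phi(m+hZ_v)$, with $m=(u+v)h/4$. So $L_u(z)\le R_v(z)$, by (4) with $\lambda=1$.

At $z=(v-u)h/2$, the last $u+1$ terms of the average $R_v(z)$ are exactly the terms of $L_u(z)$. The other terms are at most $\phi(z)\le L_u(z)$. So $R_v(z)\le L_u(z)$.

*(ii)* Let $z=\tau(u,v)\ge-uh/2$. The new term $\phi(z+(u+1)h)$ is at least as large as every term of $L_u(z)$. Hence $L_{u+1}(z)\ge L_u(z)=R_v(z)$, and $\tau(u+1,v)\le z$. Antisymmetry gives the claim for $v$.

*(iii)* Let $d=-h+\tau(u-1,v+1)$ and $f(t)=\phi(t-d)$. Write $\bar f\langle a,b\rangle$ for the mean of $f$ under $\langle a,b\rangle$. Put

$$
A=f(-h)-\bar f\langle-uh,-h\rangle,\quad B=f(0)-f(-h),\quad C=\bar f\langle0,vh\rangle-f(0).
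$$

The choice of $d$ means that $A+\frac{v+1}{v+2}(B+C)=0$. Hence $A+B+C=(B+C)/(v+2)$. We must show that

$$
G:=\bar f\langle0,vh\rangle-\bar f\langle-uh,0\rangle=C+\tfrac u{u+1}(A+B)\ge0 .
$$

If $B\ge0$, convexity gives $C\ge0$, and $G\ge\frac u{u+1}(A+B+C)\ge0$. If $B<0$, convexity gives $A\le0$. Then $B+C\ge0$, and $G\ge A+B+C\ge0$.

*(iv)* The function $R_v$ is nonincreasing on $(-\infty,vh/2]$. At $z=\tau(0,v)\in[0,vh/2]$, we therefore have $\phi(z)=R_v(z)\le R_v(z-1)$. Also $\phi(z+1)\ge\phi(z)=R_v(z)$. This proves both bounds.

At $z=\sigma(v)$ we have $z-1\le vh/2$. As in (ii), $R_{v+1}(z-1)\ge R_v(z-1)=\phi(z)$, so $\sigma(v+1)\ge z$. $\square$

### B. Proof of Lemma 2

Consider a convoy at $s$ and an agent $i\in B_k$. If $k\ge2$, the absence of a Join move means that

$$
e_i>a_{k-1}\quad\text{or}\quad d_i>a_k+\tau(n_{k-1},n_k-1)\ge(a_{k-1}+a_k)/2 . \tag{5}
$$

Either way, $d_i\ge a_{k-1}+1\ge s+k-1$. For $k=1$, (b) gives $d_i\ge s$. Admissibility gives $s\ge\underline\theta$. So all reports lie in $\Theta$.

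Since $s+k-1\le a_k$, condition (a) implies that FCFS assigns $\langle a_k,x_k\rangle$ to $B_k$. The report $s+m$ is unused, because $s+m<a_{m+1}$.

Fix the reports of everyone except $i$. By the FCFS rule, every time that $i$ can receive under a report $r$ is at most every time that it can receive under $r+1$. We use this ordering repeatedly.

*Later reports.* Reporting one step later gives $\langle x_k,x_k+n_{k+1}h\rangle$. The one exception is a lone leader, who gets $\langle s+1,s+1+n_2h\rangle$. By admissibility, this is no improvement.

By Lemma 1(i) and (iv), $d_i$ is at most the midpoint of the new lottery. Its last time is therefore at least $d_i$ and is a worst outcome of it. Any still later report yields only times at least that late, so it is no improvement either.

*Earlier reports, $k\ge2$.* Reporting one step earlier gives $\langle a_{k-1},a_k\rangle$. Under the first alternative in (5), this report and all earlier ones are infeasible. Under the second, the new lottery is worse than the current one, and $d_i$ exceeds its midpoint. Earlier reports yield only times at most $a_{k-1}$, so they are worse as well.

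*Earlier reports, $k=1$.* If $n_1=1$, they yield only times at most $s\le d_i$, so they are no better than the current sure time $s$.

If $n_1\ge2$, then by (a) the report $s-1$ yields the sure time $s-1$. This is infeasible or worse, because no Lead move is available. Since $d_i\ge s$, the same holds for all earlier reports. $\square$

### C. Proof of Lemma 3

All convoys in Steps 1 and 2 are at $s$ and have member set $Q$. Call such a convoy *good* if it is firm, or if it is admissible and has a lone leader whose desired time is least among the members with $e_j\le s$.

*Step 1: a good convoy exists.* An admissible convoy that is not firm has a lone leader $\ell$. If it is not good, exchange $\ell$ with a member $j$ of least desired time among those with $e_j\le s$. Agent $j$ meets the leader's conditions. Agent $\ell$ meets (2) in any batch $k\ge2$, since $e_\ell\le s$ and, by Lemma 1,

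$$
d_\ell\le s+1+\frac{n_2h}2\le\frac{a_2+x_2}2\le\frac{a_k+x_k}2\le x_k+\tau(n_k-1,n_{k+1}).
$$

*Step 2: moves preserve goodness.* Suppose that a move from a good convoy leaves $v\ge0$ agents behind in the mover's old batch. Let $B$ be the mover's new batch, with lottery $\langle a,x\rangle$. We claim that

$$
e_j\le a\quad\text{and}\quad d_j\le x+\tau(|B|-1,v)\qquad\text{for all }j\in B. \tag{6}
$$

For a Lead move, this follows from $\sigma(v)-1\le\tau(0,v)$. For a Join move, the mover satisfies (6) by definition. Old members of $B$ who satisfied (2) satisfy (6) by Lemma 1(iii). The only other possible member is a lone leader whose desired time is at most the mover's, and it satisfies (6) too.

The batch following $B$ has at least $v$ members, where an absent batch counts as empty. So (6) and Lemma 1(ii) give (2) for $B$.

The agents left behind have a later start, the same last time, and a smaller batch. The batch preceding $B$ has a larger successor. By Lemma 1(ii) and (iv), these changes only relax their conditions. All other conditions are unchanged, so the new convoy is good.

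*Step 3: a cycle is impossible.* Starting from a good convoy, make moves for as long as possible. If the process stops, the result is settled. Otherwise it contains a cycle, since there are finitely many convoys on $Q$.

Every Join move decreases $\sum_kkn_k$, so the cycle contains a Lead move. The convoy just before that move has $n_1\ge2$ and is therefore firm. We shall also construct an admissible convoy at $s-1$. Both alternatives in the hypothesis then fail, which is a contradiction.

Call $B_1\cup\dots\cup B_k$ a *prefix*, and say that $B_k$ *closes* it. A move *produces* the prefix closed by the mover's new batch. If a set is a prefix after a move that does not produce it, then it was a prefix before the move, and its closing batch gained no member.

**Claim.** *If a move in the cycle produces $S$ and leaves behind a nonempty set $C$, then some subset of $Q\setminus S$ forms a firm convoy at $s-1+h|S|$ with first batch $C$.*

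We use downward induction on $|S|$. Let $i$ be the mover, and let $S'=S\cup C$. Just before the move, $S'$ is closed by $C\cup\{i\}$. Just after the move, it is closed by $C$.

Trace the cycle backward from this move. Until we meet a move producing $S'$, the set $S'$ remains a prefix, and its closing batch contains $C\cup\{i\}$. This cannot persist around the whole cycle, because that batch is $C$ just after our move.

So there is a most recent move producing $S'$. Its mover's new batch $B$ contains $C\cup\{i\}$. Let it leave behind $v'\ge0$ agents, and note that $|B|-1+v'\le n-1$. By (6), every $j\in C$ satisfies

$$
e_j\le s+h(|S'|-|B|)\le s+h(|S|-1)\le s-1+h|S| .
$$

By (6), the integrality of $d_j$, condition (3) and Lemma 1(ii), it also satisfies

$$
\begin{aligned}
d_j&\le s+h(|S'|-1)+\lfloor\tau(|B|-1,v')\rfloor\\
&\le s-1+h(|S'|-1)+\tau(|C|-1,v').
\end{aligned}
$$

These are exactly the conditions (2) for a batch $C$ that starts at $s-1+h|S|$ and has a successor of size $v'$.

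If $v'=0$, take the convoy $(C)$. Otherwise, since $|S'|>|S|$, induction supplies a firm convoy at $s-1+h|S'|$, drawn from $Q\setminus S'$, whose first batch has size $v'$. Put $C$ in front of it. This proves the claim.

Finally, apply the claim to a Lead move in the cycle, with mover $i$. Here $S=\{i\}$, $e_i\le s-1$, and $d_i\le s-1+\sigma(|C|)$. Putting $\{i\}$ in front of the convoy given by the claim yields an admissible convoy at $s-1$. $\square$

### D. Proof of Lemma 4

For each of the ten pairs with $u\ge1$ and $u+v\le4$, we find an integer $z$ with $\tau(u,v)<z\le\tau(u-1,v)$.

Clearly $\tau(0,1)=h/2$. Strict convexity, applied to the terms $k=1,\dots,v$ of $R_v$ at $z=(v+1)h/4$, gives

$$
\tau(0,v)>(v+1)h/4\qquad\text{for }v\ge2. \tag{7}
$$

Next, $6(R_2-L_1)(h/2)=c(h/2)-c(3h/2)<0$, so $\tau(1,2)<h/2$. Similarly, $4(R_3-L_1)(h)=-c(2h)<0$, while

$$
4(R_3-L_1)(\tfrac{2h}3)=c(\tfrac h3)+c(\tfrac{4h}3)+c(\tfrac{7h}3)-c(\tfrac{2h}3)-2c(\tfrac{5h}3)\ge0,
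$$

because $(7,4,1)$ majorizes $(5,5,2)$. Thus $2h/3\le\tau(1,3)<h$.

Let $\eta=\lceil h/2\rceil$, so that $\eta<2h/3$. These bounds and Lemma 1(i) justify the following choices.

| $(u,v)$ | $(1,0)$ | $(2,0)$ | $(3,0)$ | $(1,1)$ | $(2,1)$ | $(3,1)$ | $(1,2)$ | $(2,2)$ | $(1,3)$ |
|---|---|---|---|---|---|---|---|---|---|
| $z$ | $0$ | $-\eta$ | $-h$ | $1$ | $0$ | $-\eta$ | $\eta$ | $1$ | $h$ |

For the remaining pair $(4,0)$, take $z=-y$ with $y=\lceil\tau(0,3)\rceil$. We must show that $y<\tau(0,4)$.

Put $w=y-1$ and $\gamma=c(y)-c(w)$. Then $h\le w<\tau(0,3)\le3h/2$, so

$$
c(w-h)+c(2h-w)+c(3h-w)>3c(w). \tag{8}
$$

Since $3h-w\ge y$ and $h\ge5$, convexity gives

$$
c(4h-y)\ge c(3h-w)+(h-1)\gamma\ge c(3h-w)+4\gamma. \tag{9}
$$

We also have

$$
c(y-h)+c(2h-y)+c(3h-y)\ge c(w-h)+c(2h-w)+c(w). \tag{10}
$$

Indeed, if $3h-y=w$, the two sides have the same terms. Otherwise $3h-y\ge y$, and (10) is the sum of

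$$
c(y-h)\ge c(w-h),\qquad c(2h-y)\ge c(2h-w)-\gamma,\qquad c(3h-y)\ge c(w)+\gamma .
$$

Adding (9) and (10) and using (8), we get $\sum_{k=1}^4\phi(y-kh)>4c(y)$. Hence $y<\tau(0,4)$. $\square$

### E. Proof of Lemma 5

By homogeneity, $\tau/h$ does not depend on $h$, so we compute with $h=1$. Define

$$
F_u(m)=\big(\mathbb E|m+Z_u|^p\big)^{1/p}.
$$

Let $z=\tau(u,v)$, $\alpha=u/2+z$ and $\beta=v/2-z$. Then $\alpha,\beta\ge0$ and $F_u(\alpha)=F_v(\beta)$.

If $\alpha<3/10$, then $z+1/5<-(u-1)/2\le\tau(u-1,v)$, and we are done. So assume $\alpha\ge3/10$. We must show that $L_{u-1}(z+1/5)\le R_v(z+1/5)$, that is,

$$
F_{u-1}(\alpha-3/10)\le F_v(\beta-1/5). \tag{11}
$$

Put $\mu=\max\{\beta,v/2\}$. By Lemma 1(i), $\alpha\le\beta$ when $u\ge v$, and $\alpha\le v/2$ when $u\le v$. Hence $\alpha\le\mu$, and $\mu\ge(\alpha+\beta)/2=(u+v)/4$. If $v=0$, then (7) gives $\mu>(u+1)/4$. Since $u+v\ge5$, in every case $\mu\ge(u+2)/5$. Therefore

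$$
\lambda:=1-\frac1{5\mu}\ge\frac{u+1}{u+2}.
$$

*The left side of (11).* We have $0\le\alpha-3/10\le\lambda\alpha$. Monotonicity in $|m|$ and (4) give

$$
F_{u-1}(\alpha-3/10)\le\big(\mathbb E|\lambda\alpha+\lambda Z_u|^p\big)^{1/p}=\lambda F_u(\alpha).
$$

*The right side of (11).* We claim that

$$
(\log F_v)'(m)\le1/\max\{m,v/2\}\qquad\text{for }m>0. \tag{12}
$$

Let $X=m+Z_v$, $K=\max\{m,v/2\}$ and $\psi(x)=\operatorname{sgn}(x)|x|^{p-1}$. The logarithmic derivative equals $\mathbb E\psi(X)/\mathbb E[X\psi(X)]$. So (12) says that $\mathbb E[(X-K)\psi(X)]\ge0$.

Since $\psi$ is increasing, $(x-K)\psi(x)\ge(x-K)\psi(K)$ for all $x$. Hence any set of atoms of $X$ with mean at least $K$ contributes a nonnegative amount. This settles the case $K=m$.

Otherwise $K=v/2$ and $w:=v/2-m>0$. The atoms are $-w,-w+1,\dots,v-w$, and we group them as follows.

- The atoms that are at least $w$ form an arithmetic progression ending at $v-w$. Their mean is at least $K$.
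- List the atoms in $(0,w)$ as $y_0>y_1>\cdots$. Then $y_j<w-j$. Pair $y_j$ with the negative atom $-(w-j)$. The pair contributes at least $-K\psi(y_j)+K\psi(w-j)\ge0$.
- Every remaining atom is nonpositive and contributes a nonnegative amount.

This proves (12).

It follows that $(\log F_v)'(\beta-t)\le1/(\mu-t)$ for $0\le t\le1/5$. When $\beta-t\le0$, which requires $v\ge1$, this holds because the derivative is nonpositive. Integrating over $t$ gives

$$
F_v(\beta-1/5)\ge\lambda F_v(\beta)=\lambda F_u(\alpha),
$$

and (11) follows. $\square$

### F. Proof of Theorem 2

Put

$$
y=\lceil3h/2\rceil,\qquad b=h-1+y,\qquad \rho=4h-y .
$$

Then $h\le y\le2h$, $y\le b\le\rho$, and $5h-b=\rho+1$. Let $c(x)=x+x^2+\big(x/(\rho+\tfrac12)\big)^q$. For a sufficiently large integer $q$,

$$
c(\rho+1)>5c(\rho)\qquad\text{and}\qquad\sum_{k=0}^4c(|y-kh|)<5c(y). \tag{13}
$$

To see this, note that as $q\to\infty$ the last term of $c$ tends to $0$ on $[0,\rho]$ and to infinity at $\rho+1$. Moreover, all the distances $|y-kh|$ are at most $\rho$, and

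$$
\sum_{k=0}^4|y-kh|=8h-y<5y,\qquad\sum_{k=0}^4(y-kh)^2=5y^2-20hy+30h^2\le5y^2 .
$$

Let $\Theta=\{-1,\dots,H\}$ with $H=(n+3)h$. The agents are as follows.

| Agents | Earliest time | Desired time |
|---|---|---|
| agent 1 | $-1$ | $0$ |
| agent 2 | $0$ | $b$ |
| agents 3–6 | $h$ | $h$ |
| any further agents | $H$ | $H$ |

Suppose that an equilibrium exists.

*The further agents play no role.* Each of agents 1–6 can secure a cost of at most $c(nh)$ by reporting its desired time. The batch of a further agent starts at $H$ or later, and $H-b>nh$. So each further agent reports later than all of agents 1–6. Its report is also at least $H-nh>1$. Hence it affects none of the deviations below.

*Agent 1 is first and alone.* No other agent can feasibly report $-1$, so agent 1 can secure the cost $c(1)$. If it were not alone in the first batch, it would pass at time $h$ or later with probability at least $1/2$. This costs at least $c(h)/2>c(1)$.

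Its report $s$ is therefore $-1$ or $0$, since from a positive report it would move to $0$. If $s=-1$, then someone else reports $0$, or agent 1 would again move to $0$.

*Agents 3–6 share a batch.* Each of them wants to pass as early as possible from time $h$ on. Such an agent gains by joining any earlier batch that starts at $h$ or later. In particular, it gains by joining an earlier batch that contains another of agents 3–6.

Two cases remain.

*Case 1: agent 2 reports no earlier than agents 3–6.* Their batch is then the second one, and it starts at $h$ or later. So agent 2 passes at $5h$ or later with probability at least $1/5$. By (13), its cost exceeds $c(\rho)$.

If $s=-1$, the second batch reports $0$ and starts at $h-1$, which is infeasible. So $s=0$. By reporting $0$, agent 2 obtains $\langle0,h\rangle$, at a cost of at most $c(b)\le c(\rho)$. This is a profitable deviation.

*Case 2: agent 2 reports earlier than agents 3–6.* It must pass before $h$, or one of them would join it. Hence $s=-1$, and agent 2 reports $0$ and passes at $h-1$, at cost $c(y)$.

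Agents 3–6 must report $1$. Otherwise one of them would gain by reporting $1$ and passing at the sure time $2h-1$.

But then agent 2 can report $1$ and obtain $\langle h-1,5h-1\rangle$. Its cost becomes $\frac15\sum_{k=0}^4c(|y-kh|)$, which is less than $c(y)$ by (13).

Both cases contradict equilibrium. $\square$

### G. Proof of Theorem 3

Fix an equilibrium. A *busy period* is a maximal run of batches in which each batch after the first starts exactly $h$ after the last time of its predecessor. We use the convoy notation for it. Its first batch reports its start $s$. We first establish three facts about its members.

**(E1)** *Every member has $s\le d_i\le x_m$.*

If $d_i<s$, the report $s-1$ yields the sure time $s-1$, which is feasible and better.

If $d_i>x_m$, the report $x_m+1$ is unused and yields a sure time in $[x_m+1,x_m+h]$. For $i\in B_m$, this time is $x_m+1$, which is better. Any other member currently passes no later than $x_m-h$, so it gains as well.

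**(E2)** *Every $i\in B_1\cup\dots\cup B_k$ has $d_i\le a_{k+1}+\tau(n_k-1,n_{k+1})$.*

By Lemma 1(i), the right side is nondecreasing in $k$. So it suffices to rule out a violation by some $i\in B_k$.

If $k<m$, joining $B_{k+1}$ gives $\langle x,x+n_{k+1}h\rangle$ for some $x\in[x_k,a_{k+1}]$. Agent $i$ strictly prefers this to $\langle x-(n_k-1)h,x\rangle$. The latter is its current lottery shifted weakly later, with midpoint still below $d_i$, so it is at least as good as the current one. The deviation is thus profitable.

If $k=m$, a violation and (E1) imply that $n_m\ge2$ and $a_m<d_i\le x_m$. Reporting $d_i$ then yields the sure time $x_m$. This is better, since $d_i>x_m+\tau(n_m-1,0)$.

**(E3)** *Every $i\in B_{k+1}$ has $e_i>a_k$ or $d_i\ge a_{k+1}+\tau(n_k,n_{k+1}-1)$. In either case $d_i>a_k$.*

If both inequalities failed, joining $B_k$ would be feasible and profitable. The last assertion follows from $e_i\le d_i$ and Lemma 1(i).

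*Part (i).* Take a schedule attaining $D$. In it, the passing times of $B_1\cup\dots\cup B_k$ span at least $a_{k+1}-h-s$. By (E1) and (E2), they lie in

$$
[\,s-D,\ a_{k+1}+\tau(n_k-1,n_{k+1})+D\,].
$$

Hence $\tau(n_k-1,n_{k+1})\ge-h-2D$. Lemma 1(i) now gives

$$
n_k-n_{k+1}\le\gamma:=5+8D/h\qquad\text{for }k=1,\dots,m.
$$

Since $n_{m+1}=0$, it follows that

$$
n\ge\sum_{j\ge0}\max\{n_k-j\gamma,0\}\ge\frac{n_k^2}{2\gamma}.
$$

So every batch has at most $4\sqrt{n(1+D/h)}$ members.

By (E1)–(E3), an agent in $B_k$ has $a_{k-1}\le d_i\le a_{k+1}+n_{k+1}h/2$, where $a_0:=s$. It passes in $[a_k,x_k]$. Its deviation is therefore at most $2h\max_ln_l\le8\sqrt{nh(D+h)}$.

*Part (ii).* Take one agent with desired time $jh$ for each $j=-M,\dots,M$, and $2g$ more agents with desired time $0$. Let $\Theta$ run from $-(M+g)h$ to $(M+g)h$, and let $e_i=\underline\theta$ for all $i$. Serving the agents in order of desired time at the multiples of $h$ in $\Theta$ shows that $D\le gh$.

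Any equilibrium has a single busy period. Indeed, by (E1), two successive busy periods would create a gap longer than $h$ between consecutive desired times. Its passing times are thus $y_j=s+(j-1)h$ for $j=1,\dots,n$. Let $d_{(1)}\le\dots\le d_{(n)}$ be the sorted desired times. Since $s\ge-(M+g)h$, we have

$$
d_{(j)}\le y_j-gh\qquad\text{for }j>n-M.
$$

Suppose that $B_{k+1}$ starts at such a time $y_j$. The earlier batches contain only $j-1$ agents. So some agent with $d_i\le a_{k+1}-gh$ lies in $B_{k+1}$ or in a later batch. By (E3), it lies in $B_{k+1}$, and $\tau(n_k,n_{k+1}-1)\le-gh$. Lemma 1(i) gives

$$
n_k-n_{k+1}\ge2g-1\ge g .
$$

Let $r$ be the number of batches that occupy at least one of the last $M$ times, and let $\Lambda\ge M$ be their total size. Their sizes fall by at least $g$ at each step, so $\Lambda\ge g(r-1)^2/2$. Since $\Lambda\ge g$, this gives $r\le\frac52\sqrt{\Lambda/g}$.

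A member of a batch of size $\ell$ has expected deviation at least $h\,\mathbb E|Z_{\ell-1}|\ge h(\ell-1)/4$. By the Cauchy–Schwarz inequality and $\sqrt{\Lambda g}\ge3$,

$$
\sum_i\mathbb E|t_i-d_i|\ \ge\ \frac h4\Big(\frac{\Lambda^2}r-\Lambda\Big)\ \ge\ \frac{h\Lambda}4\Big(\frac25\sqrt{\Lambda g}-1\Big)\ \ge\ \frac{h\Lambda\sqrt{\Lambda g}}{60}.
$$

Finally, $\Lambda\ge M\ge n/5$ and $60\cdot5^{3/2}<700$, which gives the stated bound. $\square$
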